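\documentclass[a4paper,10pt,twocolumn]{article}
\usepackage{mathptmx,amsmath,amsfonts,amsthm,amssymb,url,cite}
\usepackage[margin={0.575in,0.8in}]{geometry}

\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Discrete Distributions in the Tardos Scheme:\\ A Short Proof of the Arcsine Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
In the Tardos traitor tracing scheme, codewords are generated from randomly chosen biases. Nuida et al.\ proposed drawing these biases from discrete distributions built on the roots of Legendre polynomials. Laarhoven and de Weger found the asymptotics of their points and weights away from the endpoints, and concluded that these distributions tend to the arcsine distribution. Their proof quotes the asymptotic theory of Gauss-Legendre quadrature. We prove the same theorem by elementary calculus, using only the degree, parity, differential equation and norm of the Legendre polynomials. The main step is an exact formula for the weights, which follows from one differentiation. We also show directly that, for the binary symmetric score function, the arcsine distribution asymptotically maximizes the worst-case expected score of the coalition.
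\end{abstract}


\section{Introduction}

A distributor who wants to trace leaked content can split it into $\ell$ segments, prepare two watermarked versions of each, and give every user a different combination of versions. A coalition of $c$ users may respond by mixing their copies. Under the \textit{marking assumption} they have only one restriction: wherever they all hold the same version, that version must appear in the forgery. The distributor wants to identify a member of the coalition among $n$ users, with small probability of error and with $\ell$ as small as possible.

The Tardos scheme does this by choosing a secret bias for each segment, and assigning the versions by coin flips with that bias. Its performance depends on how the biases are distributed. This paper concerns the theorem that links the two standard choices, one continuous and one discrete.


\subsection{Related work}

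Tardos~\cite{tardos03} used a truncated arcsine distribution to obtain codes of length $O(c^2 \ln(n/\eps_1))$, where $\eps_1$ bounds the probability of a false accusation. \v{S}kori\'{c} et al.~\cite{skoric08} shortened these codes by making the score function symmetric, and Nuida et al.~\cite{nuida07,nuida09} introduced the discrete Gauss-Legendre distributions. Laarhoven and de Weger~\cite{laarhoven13} then proved that these discrete distributions converge to the arcsine distribution. The part of their theorem about the normalizing constant also appears, in a different form, in \cite[Proposition 6]{nuida07}.

The proof in \cite{laarhoven13} relies on three quoted results: an asymptotic formula for the roots of Legendre polynomials \cite[Eq.~(22.16.6)]{abramowitz72}, an asymptotic formula for the quadrature weights \cite[Eq.~(15.3.10)]{szego75}, and the remainder formula for Gaussian quadrature. Most of the difficulty lies in the second, which in turn depends on the large-degree asymptotics of Jacobi polynomials.

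In numerical analysis, the formula for the weights is known as the circle theorem of Davis and Rabinowitz~\cite{davis61}. Finer estimates are given in \cite{whitney65,forster90,lopez23}. In particular, the inequalities of F\"{o}rster and Petras~\cite{forster90} contain all the bounds on the weights that we obtain, so our contribution is the proof and not the estimates.

Closest to our method is the classical treatment of the Legendre equation by the methods of Sturm and Sonin \cite[Sections 6.3, 7.3 and 15.3]{szego75}. From it we borrow the normal form of the equation and the comparison argument that locates the roots. Sonin's method can also handle the weights: monotone energy functions compare each weight with a value at the midpoint of the interval. That value must then be computed, for even and for odd degree, and estimated with the formula of Wallis or Stirling.


\subsection{Contributions and outline}

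We give a self-contained proof of the main theorem of \cite{laarhoven13}, based on the exact identity
\begin{align*}
\frac{\pi}{\text{weight}} = c + \frac{1}{2} + \text{remainder},
\end{align*}
stated precisely as \eqref{eq:key} below. The remainder is visibly positive for all points, and visibly $O(1/c)$ away from the endpoints. So this one identity replaces both the quoted asymptotics of the weights and the quadrature remainder formula. It needs no midpoint values, no distinction between even and odd degree, and no formula of Wallis or Stirling, as $\pi$ enters simply as the length of an interval. We obtain it by multiplying the differential equation for a function $u(\theta)$ by $\theta u'(\theta)$, a device familiar from the virial theorem and Rellich's identity~\cite{rellich40}. We are not aware of an earlier use of this device for these weights.

Section~\ref{sec:pre} recalls the scheme and the distributions, and Section~\ref{sec:res} states the results. The main theorem is proved in Section~\ref{sec:1}. Section~\ref{sec:2}, which is independent of that proof, shows that the arcsine distribution is asymptotically optimal for the expected coalition score. Section~\ref{sec:disc} concludes.


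\section{The symmetric Tardos scheme}
\label{sec:pre}

Let $F$ be a probability distribution on $(0,1)$. We denote by $X_{j,i} \in \{0,1\}$ the version of segment $i$ given to user $j$, and by $y_i \in \{0,1\}$ the version found in the forgery.

\begin{itemize}
  \item[(1)] \textbf{Codeword generation.} Draw independent biases $p_i$ from $F$, and then independent bits $X_{j,i}$ that equal $1$ with probability $p_i$.
  \item[(2)] \textbf{Accusation.} In segment $i$, give user $j$ the score~\cite{skoric08}
  \begin{align*}
  S_{j,i} = \frac{(2y_i - 1)(X_{j,i} - p_i)}{\sqrt{p_i(1 - p_i)}},
  \end{align*}
  and accuse the users whose total score exceeds a threshold.
\end{itemize}

A \textit{strategy} for $c$ colluders is a vector $t \in [0,1]^{c+1}$, where $t_m$ is the probability that they output a $1$ when $m$ of them hold a $1$. The marking assumption says that $t_0 = 0$ and $t_c = 1$. We write $\tilde{\mu}(F,t)$ for the expected sum of the colluders' scores in one segment, and $\tilde{\mu}_c(F) = \min_t \tilde{\mu}(F,t)$ for its worst-case value. The distributor wants $\tilde{\mu}_c(F)$ to be large.


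\subsection{The arcsine distribution}

The arcsine distribution has density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Its distribution function $F_{\infty}$ satisfies
\begin{align*}
F_{\infty}\left(\sin^2 \frac{\theta}{2}\right) = \frac{\theta}{\pi}. \qquad (0 \leq \theta \leq \pi)
\end{align*}


\subsection{Discrete Gauss-Legendre distributions}

For $c \geq 1$, the Legendre polynomial $P_c(x) = \frac{1}{2^c c!} \frac{d^c}{dx^c}(x^2 - 1)^c$ has degree $c$ and satisfies $P_c(-x) = (-1)^c P_c(x)$. We will also use the textbook identities \cite[Eqs.~(4.2.1) and (4.3.3)]{szego75}
\begin{gather}
(1 - x^2) P_c'' - 2x P_c' + c(c+1) P_c = 0, \label{eq:ode} \\
\int_{-1}^1 P_c(x)^2 \, dx = \frac{2}{2c + 1}. \label{eq:norm}
\end{gather}
The roots $x_{1,c} < \dots < x_{c,c}$ of $P_c$ are simple and lie in $(-1,1)$, as Section~\ref{sec:roots} will show again. Put
\begin{align*}
p_{k,c} = \frac{1 + x_{k,c}}{2}, \qquad w_{k,c} = \frac{2}{(1 - x_{k,c}^2)^{3/2} P_c'(x_{k,c})^2},
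\end{align*}
and $N_c = \sum_{k=1}^c w_{k,c}$. The distribution of Nuida et al.~\cite{nuida07} for $2c - 1$ or $2c$ colluders gives probability $w_{k,c}/N_c$ to the point $p_{k,c}$. We denote its distribution function by $F_{2c}$.


\section{Main results}
\label{sec:res}

The following is the main theorem of Laarhoven and de Weger \cite[Theorem 1]{laarhoven13}.

\begin{theorem} \label{thm:1}
Fix $\alpha > 0$. As $c \to \infty$, uniformly over all $k$ with $\alpha c < k < (1 - \alpha)c$,
\begin{align}
p_{k,c} &= \sin^2\left(\frac{\pi k}{2c}\right) + o(1), \label{eq:p} \\
w_{k,c} &= \frac{\pi}{c} + o\left(\frac{1}{c}\right). \label{eq:w}
\end{align}
Moreover, $N_c < \pi$ for all $c$, and
\begin{align}
N_c = \pi - o(1). \label{eq:N}
\end{align}
\end{theorem}

The proof gives somewhat more. The error in \eqref{eq:p} is at most $\pi/(2c)$ for every $k$, and in the stated range we get $w_{k,c} = \pi/(c + \frac{1}{2}) - O(c^{-3})$, with a constant depending on $\alpha$. It also yields the convergence of the distributions.

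\begin{corollary} \label{cor:1}
As $c \to \infty$, we have $F_{2c} \to F_{\infty}$ uniformly on $[0,1]$.
\end{corollary}

In \cite[Theorem 2]{laarhoven13}, this convergence is combined with an optimality statement quoted from \cite{nuida07} to conclude that $F_{\infty}$ is asymptotically optimal, where optimality refers to the expected coalition score. We prove this conclusion without the quoted statement.

\begin{theorem} \label{thm:2}
In the binary symmetric Tardos scheme, we have $\tilde{\mu}_c(F_{\infty}) = 2/\pi$ for every $c \geq 1$, and
\begin{align*}
\lim_{c \to \infty} \, \sup_F \, \tilde{\mu}_c(F) = \frac{2}{\pi},
\end{align*}
where $F$ ranges over all probability distributions on $(0,1)$.
\end{theorem}

The Gaussian analysis of \cite{skoric08} translates an expected score $\tilde{\mu}$ into a code length of about $2\tilde{\mu}^{-2} c^2 \ln(n/\eps_1)$, which is how \cite{laarhoven13} arrives at the constant $\pi^2/2$. We neither use nor reprove that translation.


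\section{Proof of Theorem~\ref{thm:1}}
\label{sec:1}

We drop the subscript $c$ from the points and weights. Let $\rho = c + \frac{1}{2}$, and for $0 < \theta < \pi$ define
\begin{align*}
u(\theta) = \sqrt{\sin\theta} \, P_c(-\cos\theta), \qquad Q(\theta) = \rho^2 + \frac{1}{4\sin^2\theta}.
\end{align*}
By \eqref{eq:ode}, $f = P_c(-\cos\theta)$ satisfies $f'' + f'\cot\theta = -c(c+1) f$. The factor $r = \sqrt{\sin\theta}$ satisfies $2r' = r\cot\theta$ and $r'' = -\frac{1}{4}(1 + \sin^{-2}\theta) r$. So \eqref{eq:ode} and \eqref{eq:norm} become
\begin{align}
u'' + Qu = 0, \qquad \int_0^{\pi} u^2 \, d\theta = \frac{1}{\rho}. \label{eq:u}
\end{align}
Writing $x_k = -\cos\theta_k$, the zeros of $u$ are the angles $\theta_k$, and the definitions of the points and weights read
\begin{align}
p_k = \sin^2\frac{\theta_k}{2}, \qquad w_k = \frac{2}{u'(\theta_k)^2}. \label{eq:pw}
\end{align}


\subsection{The points}
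\label{sec:roots}

Since $Q > \rho^2$, Sturm's comparison argument gives a zero of $u$ in every interval $[a,b] \subset (0,\pi)$ of length $\pi/\rho$. Indeed, with $s(\theta) = \sin(\rho(\theta - a))$, integrating by parts twice gives
\begin{align*}
\rho\big(u(a) + u(b)\big) = \int_a^b (u'' + \rho^2 u) s \, d\theta = -\int_a^b \frac{us}{4\sin^2\theta} \, d\theta,
\end{align*}
which is impossible if $u > 0$ or $u < 0$ throughout $[a,b]$.

Now cut $(0,\pi)$ into $c$ open intervals of length $\pi/c > \pi/\rho$. Each contains a zero of $u$, and there are at most $c$ zeros. Hence
\begin{align}
\frac{(k-1)\pi}{c} < \theta_k < \frac{k\pi}{c}, \qquad (1 \leq k \leq c) \label{eq:theta}
\end{align}
which by \eqref{eq:pw} proves \eqref{eq:p}.


\subsection{The weights}

Consider the function
\begin{align*}
G(\theta) = \theta\,(u'^2 + Qu^2) - uu'.
\end{align*}
From $u'' = -Qu$ we get $(u'^2 + Qu^2)' = Q'u^2$ and $(uu')' = u'^2 - Qu^2$. Therefore
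\begin{align}
G' = (2Q + \theta Q')u^2 = 2(\rho^2 + h)u^2, \label{eq:G}
\end{align}
where
\begin{align*}
h(\theta) = \frac{\sin\theta - \theta\cos\theta}{4\sin^3\theta}.
\end{align*}
The function $h$ does not depend on $c$. It is positive on $(0,\pi)$, since its numerator equals $\int_0^{\theta} \phi\sin\phi \, d\phi$, and it extends continuously to $[0,\pi)$ with $h(0) = \frac{1}{12}$.

Near $0$ we can write $u = \sqrt{\theta}\,v$ with $v$ smooth at $0$. As $\theta \to 0$, both $\theta u'^2$ and $\theta Qu^2$ then tend to $\frac{1}{4}v(0)^2$, while $uu'$ tends to $\frac{1}{2}v(0)^2$. So $G(\theta) \to 0$. At a zero of $u$ we have $G(\theta_k) = 2\theta_k/w_k$ by \eqref{eq:pw}. Integrating \eqref{eq:G} thus gives
\begin{align*}
\frac{\theta_k}{w_k} = \int_0^{\theta_k} \big(\rho^2 + h(\theta)\big) u^2 \, d\theta.
\end{align*}
Since $u(\pi - \theta) = (-1)^c u(\theta)$, the angle $\pi - \theta_k$ is also a zero, with the same weight. Applying the last formula to this zero and substituting $\theta \mapsto \pi - \theta$, we find
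\begin{align*}
\frac{\pi - \theta_k}{w_k} = \int_{\theta_k}^{\pi} \big(\rho^2 + h(\pi - \theta)\big) u^2 \, d\theta.
\end{align*}
Adding the two formulas and using $\rho^2 \int_0^{\pi} u^2 \, d\theta = \rho$, we obtain
\begin{align}
\boxed{\frac{\pi}{w_k} = \rho + \int_0^{\theta_k} h(\theta) u^2 \, d\theta + \int_{\theta_k}^{\pi} h(\pi - \theta) u^2 \, d\theta.} \label{eq:key}
\end{align}

Let $\alpha c < k < (1 - \alpha)c$ and $c \geq 2/\alpha$. By \eqref{eq:theta}, the arguments of $h$ in \eqref{eq:key} lie in $[0, (1 - \frac{\alpha}{2})\pi]$, where $h$ is bounded by a constant $M_{\alpha}$. Using \eqref{eq:u} once more, we get
\begin{align*}
\rho < \frac{\pi}{w_k} \leq \rho + \frac{M_{\alpha}}{\rho},
\end{align*}
which proves \eqref{eq:w}.


\subsection{The total weight}

As $h > 0$, Equation~\eqref{eq:key} gives $w_k < \pi/\rho < \pi/c$ for \textit{every} $k$, so $N_c < \pi$. For $0 < \alpha < \frac{1}{2}$, the estimate \eqref{eq:w} applies to at least $(1 - 2\alpha)c - 1$ weights, and the others are positive. So $\liminf N_c \geq (1 - 2\alpha)\pi$, and letting $\alpha \to 0$ proves \eqref{eq:N}. \qed

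\begin{proof}[Proof of Corollary~\ref{cor:1}]
Let $p = \sin^2(\theta/2)$ with $0 \leq \theta \leq \pi$, and let $K$ be the number of indices $k$ with $\theta_k \leq \theta$. By \eqref{eq:theta}, $K/c$ is within $1/c$ of $\theta/\pi = F_{\infty}(p)$. Since all weights are below $\pi/c$,
\begin{align*}
F_{2c}(p) \leq \frac{\pi}{N_c} \cdot \frac{K}{c}, \qquad 1 - F_{2c}(p) \leq \frac{\pi}{N_c}\left(1 - \frac{K}{c}\right).
\end{align*}
Hence $|F_{2c}(p) - F_{\infty}(p)| \leq \frac{1}{c} + \frac{\pi}{N_c} - 1$, which tends to $0$ by \eqref{eq:N}.
\end{proof}


\section{Proof of Theorem~\ref{thm:2}}
\label{sec:2}

We begin with a standard computation (cf.~\cite{tardos03,skoric08}). Fix a bias $p$, let $q = 1 - p$, and let $J \sim \mathrm{Bin}(c,p)$ be the number of colluders holding a $1$. They output a $1$ with probability
\begin{align*}
T(p) = \sum_{m=0}^c t_m \binom{c}{m} p^m q^{c-m}.
\end{align*}
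Their scores add up to $(2y - 1)(J - cp)/\sqrt{pq}$. Since $\mathbb{E}[J - cp] = 0$ and $\mathbb{E}[t_J (J - cp)] = pq\,T'(p)$, we have
\begin{align}
\tilde{\mu}(F,t) = 2\int_0^1 \sqrt{pq} \; T'(p) \, dF(p). \label{eq:mu}
\end{align}
For $F = F_{\infty}$ this equals $\frac{2}{\pi}(T(1) - T(0)) = \frac{2}{\pi}$ for every strategy, which is the value found in \cite{skoric08}.

It remains to give a strategy that holds every $F$ to $2/\pi + o(1)$. By \eqref{eq:mu}, the colluders should make $T$ resemble $F_{\infty}$. (Furon and P\'{e}rez-Freire~\cite{furon09} conjectured the same shape for the worst attack in a related information-theoretic problem.) So for $0 \leq m < c$ we set
\begin{align*}
t_{m+1} - t_m = \frac{1}{A_c \sqrt{(m+1)(c-m)}},
\end{align*}
where $A_c = \sum_{m=1}^c (m(c+1-m))^{-1/2}$. Then $t_m$ increases from $t_0 = 0$ to $t_c = 1$. With $B \sim \mathrm{Bin}(c-1,p)$ we have $T'(p) = c \, \mathbb{E}[t_{B+1} - t_B]$, and
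\begin{align*}
\mathbb{E}\left[\frac{c(c+1)pq}{(B+1)(c-B)}\right] = \sum_{m=0}^{c-1} \binom{c+1}{m+1} p^{m+1} q^{c-m} \leq 1.
\end{align*}
The Cauchy-Schwarz inequality now gives, for every $p$,
\begin{align*}
\sqrt{pq} \; T'(p) = \frac{1}{A_c} \, \mathbb{E}\sqrt{\frac{c^2 pq}{(B+1)(c-B)}} \leq \frac{1}{A_c}.
\end{align*}
So $2/\pi \leq \sup_F \tilde{\mu}_c(F) \leq 2/A_c$ by \eqref{eq:mu}.

Finally, $A_c = \frac{1}{c+1}\sum_{m=1}^c \psi(\frac{m}{c+1})$ with $\psi(x) = (x(1-x))^{-1/2}$. Keeping only the terms with $\delta \leq \frac{m}{c+1} \leq 1 - \delta$ shows that $\liminf A_c \geq \int_{\delta}^{1-\delta} \psi(x)\,dx$ for $0 < \delta < \frac{1}{2}$. This integral tends to $\pi$ as $\delta \to 0$, which completes the proof. \qed


\section{Conclusion}
\label{sec:disc}

The arcsine limit of the Gauss-Legendre distributions comes down to two facts about the angle $\theta$. Each of $c$ equal parts of $(0,\pi)$ contains exactly one point, and by \eqref{eq:key} each weight is less than $\pi/(c + \frac{1}{2})$, with near equality away from the endpoints. Neither fact requires an asymptotic formula for the Legendre polynomials.

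Our bound on the remainder in \eqref{eq:key} is crude near the endpoints. Theorem~\ref{thm:1} needs only its sign there, and accurate values of the extreme weights can be found in \cite{forster90,lopez23}. Theorem~\ref{thm:2} concerns expected scores for large coalitions, and leaves aside which distribution gives the shortest code for given values of $c$, $n$ and $\eps_1$.


\end{document}
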